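# One Record's Fisher Information Ranks Privacy Mechanisms for Every Policywise Convex Pricing Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrimination-free insurance price must be learned with the help of a sensitive attribute that may be available only through a privacy mechanism, or only for some policyholders. Existing guarantees treat one family of estimators at a time. This paper compares the data sources themselves, for a finite attribute and known mechanisms with finitely many reports.

Suppose that one report from a first mechanism carries at least as much Fisher information as one report from a second, at every admissible distribution of the attribute. We convert any pricing algorithm for the second mechanism into one for the first, with the same sample size. Its risk is at most twice as large, simultaneously for every admissible portfolio and every nonnegative loss that is convex policy by policy. The constant 2 is optimal, and without the information inequality no constant exists. For Tweedie deviance on a compact range of positive prices, the constant 1 can always be achieved exactly when the power lies in $[0,3]$. For bounded metric losses, such as the largest error in a tariff, no constant works in general. Conversion is nevertheless possible with logarithmic factors in risk and sample size and a polynomially small additive term.

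As a consequence, suppose each group has probability at least $\eta>0$ given the rating factors and the claim. Then, in every model and up to the costs above, the best sequentially interactive $\epsilon$-locally private protocol lies between observing the true attribute on random fractions $\eta\tanh^2(\epsilon/2)$ and $\tanh^2(\epsilon/2)$ of the portfolio. The conversions are explicit but take exponential time in general.

*Keywords: Discrimination-free premium; Local differential privacy; Missing attributes; Comparison of experiments; Stop-loss order*

## 1 Introduction

To remove proxy discrimination from a tariff, an insurer needs data on the attribute that it may not price on. The discrimination-free price of Lindholm et al. (2022) first estimates expected claims within each protected group and then averages over the groups. Two ways of limiting access to the attribute have been proposed. Lindholm et al. (2024) use its true value on part of the portfolio. Zhang, Liu and Shi (2025) use a randomized version on the whole portfolio.

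Zhang, Liu and Shi bound the excess risk of one estimator, the minimizer of a corrected empirical risk with a bounded loss. An insurer choosing how to collect data faces a broader question. It has its own modeling pipeline, which need not minimize an empirical risk. It judges prices by deviance, by the chance of severe underpricing, or by the worst cell in the tariff. It needs to know how much of what can be achieved with one data source can be achieved with another.

Simulation does not answer this question. For a binary attribute, put $\tau=\tanh(\epsilon/2)$. An $\epsilon$-private report cannot be processed into an occasional exact disclosure. In the other direction, simulating randomized response requires disclosure with probability at least $\tau$. We show that the statistically relevant fraction is instead of order $\tau^2$ when the groups overlap.

The paper makes four contributions. The attribute and the reports are finite, the mechanisms are known, and the rating factors and claims are arbitrary.

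1. **Convex losses.** A one-record Fisher information inequality is necessary and sufficient for converting every algorithm at a constant cost in policywise convex risk. One converted algorithm serves all such losses, with the optimal constant 2 (Theorems 4.2 and 4.3).
2. **Deviance.** Under the same inequality, and for prices in a compact positive interval, conversion costs nothing for Tweedie powers $0\le p\le3$. This range is exact (Theorem 4.4).
3. **Metric losses.** The inequality gives no constant factor for metric losses (Proposition 4.6). It does give conversion for every bounded separable metric, with logarithmic factors and a polynomially small additive term (Theorem 4.5). No dimension or smoothness assumption is needed.
4. **Privatized versus missing attributes.** Under overlap given the rating factors and the claim, locally private pricing is bracketed by two missing-attribute problems in every statistical model (Theorem 4.8).

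These results describe what the data permit. The conversions evaluate the original algorithm on exponentially many inputs, and we make no claim of computational efficiency.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 evaluates them for a binary attribute, and Section 6 concludes. Proofs are in the Appendix.

## 2 Relation to Existing Literature

### 2.1 Fair Pricing with Limited Access to Sensitive Attributes

Lindholm et al. (2024) fit discrimination-free prices with partially missing attributes by a multi-task network. Zhang, Liu and Shi (2025) invert the randomized response matrix inside a group-specific loss, in the manner of the loss correction of Natarajan et al. (2013). Lamy et al. (2019) and Mozannar et al. (2020) study fair classification with noisy attributes. These papers construct particular procedures. Our results apply to all procedures and relate the two data settings in both directions.

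### 2.2 Estimation under Local Privacy

Duchi et al. (2018) established the role of the effective sample size $n\epsilon^2$. They also showed that privatizing whole records can change nonparametric exponents. For partly public records, Ma et al. (2024) obtain minimax rates for smooth regression, and Chua et al. (2026) obtain tight rates for convex optimization with private labels.

The closest general transfer result that we know is due to Kormos and van der Vaart (2026). They carry rate double robustness and semiparametric efficiency over to privatized covariates. They also convert a class of nonparametric estimators that includes kernel and series estimators. They allow general attribute spaces. We require a finite attribute, but place no restriction on the estimator or the target.

### 2.3 Comparison of Experiments

Blackwell (1953) characterized superiority in all decision problems by simulation. The weaker *less noisy* order is due to Körner and Marton (1977). Makur and Polyanskiy (2018) characterized it by $\chi^2$-divergence and by a matrix inequality, and Makur and Zheng (2020) by operator convex divergences. Its tensorization and its use in comparisons with erasure channels are developed by Polyanskiy and Wu (2017, 2020).

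Our order is the less noisy order on a restricted set of inputs. Lemma 4.1 is a dual form of these known facts, and the range in Theorem 4.4 reflects operator convexity. The main new steps lead from second moments to one estimator for all convex losses, and from there to arbitrary metrics.

Several ingredients are borrowed. The factor 2 comes from the elementary inequality behind the bound of Cover and Hart (1967). Algorithm 1 uses a formula modeled on Rockafellar and Uryasev (2000). Algorithm 2 uses the stability of Gibbs weights, as in McSherry and Talwar (2007).

## 3 Pricing Framework and Problem Setup

### 3.1 Pricing Rules

A record consists of rating factors $X$, a claim $Y$, and an attribute $D\in[K]=\{1,\dots,K\}$, where $K\ge2$. The $n$ records are independent with law $P$. Write $W=(X,Y)$ for the part that is observed directly. It may be replaced by any fixed transformation supplied by the insurer.

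**Definition 3.1 (Discrimination-free price).** With $\mu_P(x,k)=\mathbb E_P[Y\mid X=x,D=k]$, let
$$h_P^*(x)=\sum_{k=1}^K\mu_P(x,k)\,P(D=k).$$

Our results hold for any target $h_P$. Examples are $h_P^*$, the same price with other reference weights, and $\mu_P$ itself.

**Definition 3.2 (Losses).** For a tariff $a(\cdot)$ we consider three types of loss.

- A *policywise convex loss* is $L_P(a)=\int\ell_{P,x}(a(x))\,\nu_P(dx)$. Here $\nu_P$ is a finite measure, the integrand is jointly measurable, and each $\ell_{P,x}$ is nonnegative and convex on the interval of allowed prices.
- A *Tweedie loss* has the same form with $\ell_{P,x}(a)=d_p(h_P(x),a)$, where $d_p(h,a)=2\int_a^h(h-t)t^{-p}\,dt$. Prices and targets lie in a fixed interval $[a_0,a_1]\subset(0,\infty)$.
- A *metric loss* is $L_P(a)=\rho(a,h_P)$, where $a$ and $h_P$ lie in a separable metric space $(\mathcal A,\rho)$ of diameter at most 1.

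The powers $p=0,1,2,3$ give the Gaussian, Poisson, gamma and inverse Gaussian deviances.

### 3.2 Data Setting

A *mechanism* is a Markov kernel $Q(s\mid k)$ from $[K]$ to a finite set of reports. It is $\epsilon$-locally differentially private ($\epsilon$-LDP) if $Q(s\mid k)\le e^\epsilon Q(s\mid k')$ for all $s,k,k'$. Throughout, $\epsilon>0$ and $\tau=\tanh(\epsilon/2)$. Three mechanisms will be used.

- *Partial observation* $\mathrm{Obs}_\theta$ reports $D$ with probability $\theta$ and a blank $*$ otherwise.
- *Randomized response* $\mathrm{RR}_\epsilon$ (Warner, 1965) reports $D$ with probability $\pi=e^\epsilon/(e^\epsilon+K-1)$, and each other value with probability $\bar\pi=e^{-\epsilon}\pi$. Put $\lambda=\pi-\bar\pi$.
- *Random splitting* $\mathrm{RS}_\epsilon$ draws $\sigma$ uniformly from $\{-1,1\}^K$. It reports $\sigma$ together with a random sign of mean $\tau\sigma_D$. This is an $\epsilon$-LDP hashing mechanism of the type used by Bassily and Smith (2015).

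Let $w$ denote the observed values of $W_1,\dots,W_n$, together with any independent random seeds. A *protocol* $\Pi$ collects reports $Z_1,\dots,Z_n$ in order, from a common finite set $\mathcal Z$. The mechanism applied to $D_i$ may depend measurably on $w$ and on the earlier reports. The protocol is $\epsilon$-LDP if all of its mechanisms are.

An *algorithm for* $\Pi$ is a measurable function $A(w,Z)$. A single mechanism is identified with the protocol that applies it to every record.

**Definition 3.3 (Overlap).** For $0\le\eta<1/K$, let $\Delta_\eta$ be the set of probability vectors on $[K]$ whose entries are all at least $\eta$. Let $\mathcal P_\eta$ be the set of laws with $P(D=\cdot\mid W)\in\Delta_\eta$ almost surely.

The choice $\eta=0$ imposes no restriction.

### 3.3 Inference Problem

We ask when every algorithm for $\Pi$ can be matched by an algorithm for $Q$ under all $P\in\mathcal P_\eta$. The answer involves one record only. For $v\in\mathbb R^K$ write $Qv(s)=\sum_kQ(s\mid k)v_k$. For a probability vector $q$ with positive entries, define
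$$I_Q(q;v)=\sum_{s:\,Qq(s)>0}\frac{Qv(s)^2}{Qq(s)}.$$
When $\sum_kv_k=0$, this is the Fisher information of one report in the direction $v$.

**Definition 3.4 (Information order).** Write $Q\succeq_\eta R$ if $I_Q(q;v)\ge I_R(q;v)$ for all positive $q\in\Delta_\eta$ and all zero-sum $v$. Write $Q\succeq_\eta\Pi$ if this holds for every mechanism $R$ that $\Pi$ can use.

For zero-sum $v$ we have $I_Q(q;cq+v)=c^2+I_Q(q;v)$. The defining inequality therefore extends to all $v\in\mathbb R^K$. We delete any reports of $Q$ that never occur.

## 4 Comparing Data Sources for Discrimination-free Pricing

Throughout this section, $Z$ denotes the reports from $\Pi$ and $S$ the reports from $Q$.

### 4.1 Pricing under Convex Losses

We begin with a statement about second moments.

**Lemma 4.1.** *Suppose $Q\succeq_\eta\Pi$. For each $w$ there is a map $\Gamma_w$ from real functions of $Z$ to real functions of $S$ with the following property. If $D_1,\dots,D_n$ are independent with arbitrary laws in $\Delta_\eta$, then*
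$$\mathbb E\big(\Gamma_w\phi(S)-c\big)^2\le\mathbb E\big(\phi(Z)-c\big)^2\qquad\text{for all }\phi\text{ and all }c\in\mathbb R.\tag{1}$$
*The map fixes constant functions and is measurable in $(w,\phi)$.*

**Example.** Let $Q=\mathrm{RR}_\epsilon$, with transition matrix $\boldsymbol T$, and suppose $Q\succeq_\eta\mathrm{Obs}_\theta$. For $\Pi=\mathrm{Obs}_\theta$ the construction gives
$$\Gamma_w\phi(s)=\sum_z\phi(z)\prod_{i=1}^n\kappa(z_i,s_i),\qquad\kappa(*,j)=1-\theta,\quad\kappa(k,j)=\theta\,\boldsymbol T^{-1}_{kj}.$$
This applies the matrix inversion of Zhang, Liu and Shi to each argument of $\phi$. For other pairs of mechanisms, $\Gamma_w$ can be nonlinear.

Applying $\Gamma_w$ directly to a price is unsatisfactory. The result can be negative or exponentially large, and (1) controls only its second moment. We instead apply $\Gamma_w$ to the events that the price exceeds a threshold, and then reassemble a price.

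**Algorithm 1 (Conversion of a real-valued algorithm $A$).**

1. For $u\in\mathbb R$, compute $G_u=\big(\Gamma_w\mathbf 1\{A(w,\cdot)>u\}\big)(S)$.
2. Return
$$\hat A=\min_{t\in\mathbb R}\Big\{t+2\int_t^\infty G_u^2\,du\Big\}.\tag{2}$$

A tariff is converted by running Algorithm 1 at each $x$. The algorithm uses neither the target nor the loss.

**Theorem 4.2.** *Suppose $Q\succeq_\eta\Pi$, and let $A$ be any real-valued algorithm for $\Pi$ on $n$ records. Then $\hat A$ uses $n$ records and lies between $\min_zA(w,z)$ and $\max_zA(w,z)$. For every $P\in\mathcal P_\eta$ and every nonnegative convex function $\ell$ on an interval containing the values of $A$,*
$$\mathbb E_P\,\ell(\hat A)\le2\,\mathbb E_P\,\ell(A).\tag{3}$$
*No conversion achieves a constant smaller than 2 for all such $Q$, $\Pi$ and $\eta$.*

**Remark 1.** In actuarial terms, (3) bounds both stop-loss transforms of $\hat A$ by twice those of $A$, at every retention. It covers all absolute error moments of order at least one, and asymmetric penalties for underpricing. With $\ell(a)=\exp\{(a-h)^2/\sigma^2\}$, it preserves sub-Gaussian error bounds at the same scale $\sigma$.

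**Remark 2.** The comparison holds separately at every $P\in\mathcal P_\eta$. If $A$ adapts to unknown smoothness or sparsity, so does $\hat A$.

The information inequality cannot be weakened, even when the only target is the discrimination-free price.

**Theorem 4.3.** *Suppose $Q\succeq_\eta R$ fails. Then there are two laws in $\mathcal P_\eta$, with binary $X$ and $Y$, with the following property. Over these two laws, the minimax absolute error for $h_P^*(1)$ under $Q$, divided by that under $R$, grows exponentially in $n$.*

Thus the worst-case cost of conversion, over all sample sizes and policywise convex losses, is either at most 2 or infinite.

### 4.2 Pricing under Deviance Losses

For the standard actuarial deviances, the factor 2 disappears.

**Theorem 4.4.** *Suppose $Q\succeq_\eta\Pi$ and $0\le p\le3$. Let $A$ be an algorithm for $\Pi$ with values in $[a_0,a_1]\subset(0,\infty)$. There is an algorithm $\hat A_p$ for $Q$, with the same sample size and values in the same interval, such that*
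$$\mathbb E_P\,d_p(h,\hat A_p)\le\mathbb E_P\,d_p(h,A)\qquad\text{for all }P\in\mathcal P_\eta,\ h\in[a_0,a_1].$$
*For each $p\notin[0,3]$ this conclusion fails for some interval and some $A$, with $K=2$, $n=1$ and a pair $Q=\mathrm{RR}_\epsilon\succeq_\eta\Pi=\mathrm{Obs}_\theta$.*

**Remark.** Zhang, Liu and Shi evaluate group-specific scores $f=(f_1,\dots,f_K)$ by $\mathcal R(f)=\mathbb E\,L(f_D(X),Y)$. For a Tweedie deviance with $\mathcal R(\mu_P)<\infty$,
$$\mathcal R(f)=\mathcal R(\mu_P)+\mathbb E\,d_p\big(\mu_P(X,D),f_D(X)\big).$$
If the scores and $\mu_P$ lie in $[a_0,a_1]$, Theorem 4.4 therefore does not increase the expected value of $\mathcal R$. Every oracle inequality in expectation carries over with its constants unchanged.

### 4.3 Pricing under Metric Losses

The largest error in a tariff is not a sum over policies, so Theorem 4.2 does not apply to it. We handle all metric losses by a different construction. It starts from $K^n$ candidate outputs and repeatedly converts their Gibbs weights, halving the inverse temperature in each round.

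**Algorithm 2 (Conversion of an $\mathcal A$-valued algorithm $A$).** Fix an integer $J\ge1$. Use blocks $0,\dots,J$ of $n$ records each, collected under $Q$.

1. For each $c\in[K]^n$, simulate $\Pi$ and $A$ on the observed $W$'s of block 0, with $c$ in place of the attributes. Call the output $a_c$, and set $\omega^0_c=K^{-n}$.
2. For $j=1,\dots,J$, put $\beta=2^{J-j+1}$ and
$$\gamma_c(a)=\frac{\omega^{j-1}_ce^{-\beta\rho(a_c,a)}}{\sum_{c'}\omega^{j-1}_{c'}e^{-\beta\rho(a_{c'},a)}}.$$
For each $c$, apply Algorithm 1 on block $j$ to the real-valued algorithm $\gamma_c(A)$, obtaining $\hat\gamma_c$. Set $\omega^j_c=\hat\gamma_c/\sum_{c'}\hat\gamma_{c'}$.
3. Return $\tilde A=a_c$ with probability $\omega^J_c$.

**Theorem 4.5.** *Suppose $Q\succeq_\eta\Pi$. Let $A$ be an algorithm for $\Pi$ on $n$ records, with values in a separable metric space of diameter at most 1. For every $P\in\mathcal P_\eta$ and every $h\in\mathcal A$,*
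$$\mathbb E_P\,\rho(\tilde A,h)\le(16J+2)\,\mathbb E_P\,\rho(A,h)+2^{1-J}n\log K.$$

For fixed $b>0$ and $n\ge2$, take $J=\lceil(b+1)\log_2n\rceil$. The sample size and the risk then grow by factors $O(\log n)$, and the additive term is at most $2n^{-b}\log K$. The number of tariff cells does not enter the bound.

Theorem 4.2 itself has no analogue for metric losses.

**Proposition 4.6.** *For every $\delta\in(0,1)$ there are $K$, mechanisms $Q\succeq_0R$, a finite model, and targets $h_P\in[0,1]^K$ with the following property. With one record, the minimax expected error in the maximum norm is at most $2\delta$ under $R$ and at least $1/5$ under $Q$.*

### 4.4 Pricing under Privatized and Missing Attributes

To compare privatization with partial observation, it remains to compute one-record information.

**Lemma 4.7.** *Let $0<\eta<1/K$.*

*(a) Every $\epsilon$-LDP mechanism $R$ satisfies $\mathrm{Obs}_{\tau^2}\succeq_0R$.*

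*(b) We have $\mathrm{RS}_\epsilon\succeq_\eta\mathrm{Obs}_{\eta\tau^2}$. If any $\epsilon$-LDP mechanism satisfies $Q\succeq_\eta\mathrm{Obs}_\theta$, then $\theta\le\eta(e^\epsilon-1)^2$.*

*(c) We have $\mathrm{RR}_\epsilon\succeq_\eta\mathrm{Obs}_\theta$ if and only if $\theta\le\theta_{\rm RR}$, where*
$$\theta_{\rm RR}=\frac{\lambda^2\eta(1-\eta)}{\lambda^2\eta(1-\eta)+\pi\bar\pi}\quad(K=2),\qquad\theta_{\rm RR}=\frac{\lambda^2\eta}{\lambda\eta+\bar\pi}\quad(K\ge3).$$

Fix a model $\mathcal M$, that is, a set of laws, and fix a loss. Let $\mathfrak R_n(Q)=\inf_A\sup_{P\in\mathcal M}\mathbb E_PL_P(A)$ be the minimax risk under $Q$. Let $\mathfrak R_n^\epsilon$ be the infimum of the minimax risk over all $\epsilon$-LDP protocols.

**Theorem 4.8.** *Let $0<\eta<1/K$, and let $\mathcal M\subset\mathcal P_\eta$ be arbitrary.*

*(a) For every policywise convex loss,*
$$\tfrac12\,\mathfrak R_n(\mathrm{Obs}_{\tau^2})\le\mathfrak R_n^\epsilon\le\mathfrak R_n(\mathrm{RS}_\epsilon)\le2\,\mathfrak R_n(\mathrm{Obs}_{\eta\tau^2}),$$
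*and $\mathfrak R_n(\mathrm{RR}_\epsilon)\le2\,\mathfrak R_n(\mathrm{Obs}_{\theta_{\rm RR}})$.*

*(b) For every Tweedie loss with $0\le p\le3$, the same inequalities hold without the factors $\frac12$ and $2$.*

*(c) For every metric loss and every $J\ge1$, put $N=(J+1)n$ and $r_J=2^{1-J}n\log K$. Then*
$$\mathfrak R_N(\mathrm{Obs}_{\tau^2})\le(16J+2)\,\mathfrak R_n^\epsilon+r_J,\qquad\mathfrak R_N^\epsilon\le(16J+2)\,\mathfrak R_n(\mathrm{Obs}_{\eta\tau^2})+r_J.$$

*The inequalities involving $\mathrm{Obs}_{\tau^2}$ hold without overlap.*

**Remark 1.** Suppose some fixed tariff has loss at most $B$ throughout $\mathcal M$. Keeping only disclosed records and using a binomial tail bound gives
$$\mathfrak R_n(\mathrm{Obs}_\theta)\le\mathfrak R_{\lfloor\theta n/2\rfloor}(\mathrm{Obs}_1)+Be^{-\theta n/8}.$$
For fixed $\epsilon,\eta,K$, a minimax rate $n^{-a}$ with true attributes therefore survives privatization in cases (a) and (b). In case (c) it survives up to a factor $(\log n)^{1+a}$.

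**Remark 2.** By Lemma 4.7, $I_{\mathrm{RS}_\epsilon}\ge\eta I_R$ on $\Delta_\eta$ in zero-sum directions, for every $\epsilon$-LDP mechanism $R$. Consider any $\epsilon$-LDP protocol that queries each policyholder independently with probability $\eta$. The fixed mechanism $\mathrm{RS}_\epsilon$, applied to everyone, matches it in the sense of Theorems 4.2, 4.4 and 4.5. This limits what can be gained by tailoring the mechanism to the model or to earlier reports.

**Remark 3.** Overlap is conditional on the claim as well as the rating factors. Suppose instead that $Y\in[0,1]$ and only $P(D=k\mid X)\ge\eta$ is known. Replace $Y$ by a Bernoulli variable $Y'$ with conditional mean $(1+Y)/3$. Bayes' rule gives $P(D=k\mid X,Y')\ge\eta/2$, and the discrimination-free price of $Y'$ is $(1+h_P^*)/3$. The results then apply to algorithms that use $(X,Y')$.

## 5 Numerical Illustration

The table evaluates Lemma 4.7 for a binary attribute, at the three noise levels used by Zhang, Liu and Shi. Entries are rounded.

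| $\pi$ | $\theta_{\rm RR}$ at $\eta=0.1$ | $\theta_{\rm RR}$ at $\eta=0.25$ | $\theta_{\rm RR}$ at $\eta=0.4$ | $\tau^2$ |
|---|---|---|---|---|
| 0.9 | 0.390 | 0.571 | 0.631 | 0.640 |
| 0.8 | 0.168 | 0.297 | 0.351 | 0.360 |
| 0.7 | 0.064 | 0.125 | 0.155 | 0.160 |

For example, take $\pi=0.9$, $\eta=0.25$ and a Poisson or gamma loss as in Definition 3.2. In every model within $\mathcal P_\eta$, randomized response is at least as useful as observing the attribute for a random 57% of policyholders. It is at most as useful as observing it for a random 64%.

## 6 Conclusion

For a finite attribute and known finite mechanisms, one-record Fisher information decides whether every pricing algorithm can be moved from one data source to another at constant cost in policywise convex risk. When it can, the cost is at most 2. It is 1 for the standard deviances on compact positive price ranges, and at most logarithmic for bounded metric losses, apart from a small additive term. Under overlap, upper and lower bounds for missing attributes thus become bounds for privatized attributes.

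Three questions remain. Proposition 4.6 excludes a general constant-factor metric conversion at equal sample size, but we do not know whether the logarithms in Theorem 4.5 are needed for randomized response. We have not treated unknown noise rates. It would also be useful to identify the algorithms whose conversion can be computed efficiently.

## Appendix: Proofs

Under $P\in\mathcal P_\eta$, the attributes are conditionally independent given $w$, with laws in $\Delta_\eta$. Lemma 4.1 therefore applies conditionally on $w$.

### A.1 Lemma 4.1

**Step 1: One record and one distribution.** Let $Q\succeq_\eta R$, and let $\phi$ be a function of one report of $R$. Write $\mathbb E_q$ for expectation when $D\sim q$. Put $b=R^\top\phi$, so that $b_k=\sum_zR(z\mid k)\phi(z)$.

Fix a positive $q\in\Delta_\eta$. For all $v\in\mathbb R^K$, the Cauchy–Schwarz inequality gives
$$\langle b,v\rangle^2=\Big(\sum_z\phi(z)Rv(z)\Big)^2\le\mathbb E_q\phi^2\cdot I_R(q;v)\le\mathbb E_q\phi^2\cdot I_Q(q;v).$$
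The last factor is the squared norm of $Qv/Qq$ in $L^2(Qq)$. Hence $Qv/Qq\mapsto\langle b,v\rangle$ is a well-defined linear functional on a subspace of $L^2(Qq)$, with squared norm at most $\mathbb E_q\phi^2$. Its Riesz representer $\psi_q$ satisfies
$$Q^\top\psi_q=b,\qquad\mathbb E_q\psi_q^2\le\mathbb E_q\phi^2.$$

**Step 2: One function for all distributions.** First let $\eta>0$. The function $F(\psi,q)=\mathbb E_q\psi^2-\mathbb E_q\phi^2$ is continuous. It is convex in $\psi$ on the affine space $\{Q^\top\psi=b\}$, and linear in $q$ on the compact convex set $\Delta_\eta$. The minimax theorem (Sion, 1958) and Step 1 give
$$\inf_\psi\max_qF(\psi,q)=\max_q\inf_\psi F(\psi,q)\le0.$$
The infimum on the left is attained, because $F(\cdot,q)$ is coercive at the uniform $q$. Thus the set of solutions $\psi$ of
$$Q^\top\psi=R^\top\phi,\qquad\mathbb E_q\psi^2\le\mathbb E_q\phi^2\quad\text{for all }q\in\Delta_\eta\tag{A.1}$$
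is nonempty, compact and convex. For $\eta=0$, intersect the nested solution sets for $\eta'\downarrow0$ and use continuity in $q$.

Choose the solution of least Euclidean norm. The constraints are closed in $(R,\phi,\psi)$, so this choice is a Borel function of $(R,\phi)$. Since $\psi$ and $\phi$ have equal means, (A.1) gives
$$\mathbb E_q(\psi-c)^2\le\mathbb E_q(\phi-c)^2\qquad\text{for all }c\in\mathbb R,\ q\in\Delta_\eta.$$
If $\phi\equiv c$, taking $q$ uniform shows that $\psi\equiv c$.

**Step 3: Many records.** Set $\phi_n=\phi$. For $i=n,\dots,1$, define $\phi_{i-1}(z_{<i},\cdot,s_{>i})$ by applying Step 2 to $\phi_i(z_{<i},\cdot,s_{>i})$. Here $R$ is the mechanism that $\Pi$ uses after $(w,z_{<i})$. Put $\Gamma_w\phi=\phi_0$. This map is measurable and fixes constants.

Let $q_i$ be the law of $D_i$, and generate $Z$ and $S$ from independent copies of the attributes. Given $(Z_{<i},S_{>i})$, the report $Z_i$ has law $Rq_i$ and $S_i$ has law $Qq_i$. Step 2 yields
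$$\mathbb E\big(\phi_{i-1}(Z_{<i},S_{\ge i})-c\big)^2\le\mathbb E\big(\phi_i(Z_{\le i},S_{>i})-c\big)^2.$$
Chaining these inequalities proves (1). ∎

### A.2 Theorem 4.2

**Step 1: Two deterministic inequalities.** Fix $w$, and let $a_-$ and $a_+$ be the minimum and maximum of $A(w,\cdot)$. The map $u\mapsto G_u$ is a step function. It equals 1 for $u<a_-$ and 0 for $u\ge a_+$. The objective in (2) therefore has a minimizer $t_0\in[a_-,a_+]$, and $t_0\le\hat A\le a_+$.

For every $t$,
$$(\hat A-t)_+\le2\int_t^\infty G_u^2\,du,\qquad(t-\hat A)_+\le2\int_{-\infty}^t(1-G_u)^2\,du.\tag{A.2}$$
The first inequality follows from the definition of $\hat A$. The second is trivial for $t\le t_0$. For $t>t_0$, the identity $2g^2+2(1-g)^2-1=(2g-1)^2$ gives
$$t-\hat A\le\int_{t_0}^t(1-2G_u^2)\,du\le2\int_{t_0}^t(1-G_u)^2\,du.$$

**Step 2: Stop-loss transforms.** Work conditionally on $w$. Taking $c=0$ and $c=1$ in (1) gives
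$$\mathbb EG_u^2\le P(A>u),\qquad\mathbb E(1-G_u)^2\le P(A\le u).$$
Together with (A.2), this shows that
$$\mathbb E(\hat A-t)_+\le2\,\mathbb E(A-t)_+,\qquad\mathbb E(t-\hat A)_+\le2\,\mathbb E(t-A)_+.$$

**Step 3: Convex functions.** Given $w$, the variables $A$ and $\hat A$ take finitely many values $t_1<\dots<t_m$. Let $t_j$ minimize $\ell$ among them. The piecewise linear interpolant of $\ell$ is convex, so at these points
$$\ell(a)=\ell(t_j)+\sum_{i\ge j}b_i(a-t_i)_++\sum_{i\le j}b_i'(t_i-a)_+$$
with nonnegative coefficients. Step 2 and $\ell(t_j)\ge0$ give (3) conditionally on $w$. Averaging over $w$ proves (3).

**Step 4: Optimality.** Take $K=2$, $n=1$, $\eta=0$ and constant $W$. Let $\Pi=\mathrm{RR}_\epsilon$ and $Q=\mathrm{Obs}_{\tau^2}$, so that $Q\succeq_0\Pi$ by Lemma 4.7(a). For $k=1,2$, let $D=k$ under $P_k$, with loss $|a-k|$.

The algorithm $A=Z$ has risk $\bar\pi$ under both laws. The mechanism $Q$ returns a blank with probability $1-\tau^2=4\pi\bar\pi$, and $|a-1|+|a-2|\ge1$ for all $a$. Every algorithm for $Q$ thus has risk at least $2\pi\bar\pi$ under one of the laws. The ratio $2\pi$ tends to 2 as $\epsilon\to\infty$. ∎

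### A.3 Theorem 4.3

There are a positive $q\in\Delta_\eta$ and a zero-sum $v$ with $I_Q(q;v)<I_R(q;v)$. By continuity, we may assume that all $q_k>\eta$.

Let $X$ and $Y$ be independent fair bits. For small $\delta>0$, define $P_\pm\in\mathcal P_\eta$ by
$$P_\pm(D=\cdot\mid X=0,Y)=q+\delta v,\qquad P_\pm(D=\cdot\mid X=1,Y)=q\pm(2Y-1)\delta v.$$
Then $P_\pm(D=k)=q_k+\delta v_k/2$ and $\mu_{P_\pm}(1,k)=(1\pm\delta v_k/q_k)/2$. Hence
$$h^*_{P_\pm}(1)=\frac12\pm\frac{\delta^2}4\sum_k\frac{v_k^2}{q_k}.$$
These two prices differ by some $g>0$.

Let $f_\pm$ be the probability mass functions of one observed record under $Q$, and put $\alpha_n=\sum\min(f_+^{\otimes n},f_-^{\otimes n})$. The minimax absolute error is at least $g\alpha_n/2$ by the triangle inequality. It is at most $g\alpha_n$ by the likelihood ratio test. Chernoff's (1952) theorem states that
$$\alpha_n^{1/n}\to\min_{0\le t\le1}\sum f_+^tf_-^{1-t}.$$
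The sum is convex in $t$. It is also symmetric about $1/2$, because replacing $Y$ by $1-Y$ exchanges the two laws. The limit is therefore
$$\frac12+\frac12\sum_s\sqrt{Qq(s)^2-\delta^2Qv(s)^2}=1-\frac{\delta^2}4I_Q(q;v)+O(\delta^4).$$
The same formula holds for $R$. For a sufficiently small fixed $\delta$, the limit under $Q$ is strictly larger than the limit under $R$. ∎

### A.4 Theorem 4.4

For $p=0$, apply Lemma 4.1 to $A$ and clip the result to $[a_0,a_1]$. Now let $0<p\le3$.

**Step 1: Deviance as a mixture of squares.** Taylor's formula for $t\mapsto1/(t+u)$ gives
$$(h+u)\Big(\frac1{a+u}-\frac1{h+u}\Big)^2=2\int_a^h\frac{h-t}{(t+u)^3}\,dt.$$
For $p<3$, let $m_p(du)=u^{2-p}\,du/\mathrm B(3-p,p)$ on $(0,\infty)$, where $\mathrm B$ is the beta function. Let $m_3$ be the point mass at 0. In both cases $\int(t+u)^{-3}m_p(du)=t^{-p}$. Hence
$$d_p(h,a)=\int(h+u)\Big(\frac1{a+u}-\frac1{h+u}\Big)^2m_p(du).\tag{A.3}$$

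**Step 2: The converted price.** Fix $w$. Put $H_u=\big(\Gamma_w[(A(w,\cdot)+u)^{-1}]\big)(S)$ and
$$\Lambda(h)=\int(h+u)\Big(H_u-\frac1{h+u}\Big)^2m_p(du).$$
By (1) and (A.3), $\mathbb E\Lambda(h)\le\mathbb E\,d_p(h,A)$. Uniform attributes give every value of $S$ positive probability, so $\Lambda(h)$ is always finite.

The integrand of $\Lambda(h)-d_p(h,a_0)$ is affine in $h$, because the terms $1/(h+u)$ cancel. Thus $\Lambda$ is nonnegative and $\Lambda''(h)=2h^{-p}$. Let $\hat A_p$ be its unique minimizer on $[a_0,a_1]$. For $h$ in this interval, Taylor's formula and first-order optimality give
$$\Lambda(h)=\Lambda(\hat A_p)+\Lambda'(\hat A_p)(h-\hat A_p)+d_p(h,\hat A_p)\ge d_p(h,\hat A_p).$$
Taking expectations proves the inequality in the theorem.

**Step 3: A moment comparison.** Take $K=2$, $n=1$, constant $W$, $0<\eta<1/2$ and $\theta=\theta_{\rm RR}<1$. Then $\mathrm{RR}_\epsilon\succeq_\eta\mathrm{Obs}_\theta$ by Lemma 4.7(c). Let $P_0(D=1)=\eta$ and $P_1(D=1)=\eta+\delta$. For either mechanism, let $f_0,f_1$ be the report laws and put $V=f_1/f_0-1$.

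Under both mechanisms,
$$\mathbb E_0V=0,\qquad\mathbb E_0V^2=\frac{\theta\delta^2}{\eta(1-\eta)}.$$
Under $\mathrm{Obs}_\theta$ the third moment is $\kappa\delta^3$, where $\kappa=\theta(1-2\eta)/(\eta(1-\eta))^2>0$. Under $\mathrm{RR}_\epsilon$, put $r=\lambda\eta+\bar\pi$. Then $1-2r=\lambda(1-2\eta)$ and $\lambda^2/(r(1-r))=\theta/(\eta(1-\eta))$, so the third moment is
$$\frac{\lambda^3\delta^3(1-2r)}{(r(1-r))^2}=\theta\kappa\delta^3.$$
Fix $\alpha>2$. The cubic coefficient of $(1+V)^\alpha$ is positive. For small $\delta>0$, the quantity $\sum f_1^\alpha f_0^{1-\alpha}=\mathbb E_0(1+V)^\alpha$ is therefore strictly larger under $\mathrm{Obs}_\theta$.

**Step 4: Failure outside $[0,3]$.** For $t,t'\in(0,1)$, give $P_0,P_1$ prior weights $1-t,t$. Give them targets $h_0=(1-t')/(1-t)$ and $h_1=t'/t$. Write $f_t=(1-t)f_0+tf_1$.

For $p\notin[0,3]$, the loss $d_p$ is the Bregman divergence of $c_ph^{2-p}$, where $c_p=2/((1-p)(2-p))>0$. The Bayes rule is the posterior mean $f_{t'}/f_t$, which lies between $h_0$ and $h_1$. The Bayes risk is
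$$c_p\Big((1-t)h_0^{2-p}+th_1^{2-p}-\sum f_{t'}^{2-p}f_t^{p-1}\Big).$$
Only the last sum depends on the mechanism. If $p<0$, take $\alpha=2-p$ and $(t,t')$ near $(0,1)$. If $p>3$, take $\alpha=p-1$ and $(t,t')$ near $(1,0)$. By Step 3 and continuity, the Bayes risk is strictly smaller under $\mathrm{Obs}_\theta$. No algorithm for $\mathrm{RR}_\epsilon$ can then match that Bayes rule under both laws. ∎

### A.5 Theorem 4.5

Fix $P$ and $h$. Put $r=\mathbb E_P\rho(A,h)$ and $\rho_c=\rho(a_c,h)$. For a positive probability vector $\omega$, define
$$F_\beta(\omega)=-\frac1\beta\log\sum_c\omega_ce^{-\beta\rho_c}=\min_\gamma\Big\{\sum_c\gamma_c\rho_c+\frac1\beta\mathrm{KL}(\gamma\,\|\,\omega)\Big\}.\tag{A.4}$$
The minimum is over probability vectors and is attained at $\gamma_c\propto\omega_ce^{-\beta\rho_c}$.

**Step 1: Initial value.** The candidate indexed by the true attributes of block 0 has the law of $A$. Hence $\mathbb E\min_c\rho_c\le r$, and
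$$\mathbb EF_{2^J}(\omega^0)\le r+2^{-J}n\log K.$$

**Step 2: One round.** Condition on the candidates and on the blocks before block $j$. Write $\gamma_c^*=\gamma_c(h)$. The triangle inequality, applied to the numerator and denominator of the Gibbs weights, gives $|\log(\gamma_c^*/\gamma_c(a))|\le2\beta\rho(a,h)$. Therefore
$$\mathbb E\,\mathrm{KL}\big(\gamma^*\,\|\,\gamma(A)\big)\le2\beta r.$$

The functions $\ell_c(t)=\gamma_c^*\log(\gamma_c^*/t)-\gamma_c^*+t$ are nonnegative and convex on $(0,\infty)$, and $\sum_c\ell_c(\gamma_c(A))=\mathrm{KL}(\gamma^*\|\gamma(A))$. Theorem 4.2 gives $\hat\gamma_c>0$ and
$$\mathbb E\sum_c\ell_c(\hat\gamma_c)\le4\beta r.$$
Since $\log t\le t-1$,
$$\mathrm{KL}(\gamma^*\,\|\,\omega^j)=\sum_c\gamma_c^*\log\frac{\gamma_c^*}{\hat\gamma_c}+\log\sum_c\hat\gamma_c\le\sum_c\ell_c(\hat\gamma_c).$$

The vector $\gamma^*$ attains the minimum in (A.4) for $F_\beta(\omega^{j-1})$, so $\sum_c\gamma_c^*\rho_c\le F_\beta(\omega^{j-1})$. Using $\gamma^*$ as a trial vector for $F_{\beta/2}(\omega^j)$ now gives
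$$\mathbb EF_{\beta/2}(\omega^j)\le F_\beta(\omega^{j-1})+\frac2\beta\cdot4\beta r=F_\beta(\omega^{j-1})+8r.$$

**Step 3: Final value.** Steps 1 and 2 yield
$$\mathbb EF_1(\omega^J)\le(8J+1)r+2^{-J}n\log K.$$
Since $0\le\rho_c\le1$,
$$F_1(\omega^J)\ge\sum_c\omega_c^J(1-e^{-\rho_c})\ge\frac12\sum_c\omega_c^J\rho_c.$$
The last sum has expectation $\mathbb E_P\rho(\tilde A,h)$, which proves the bound. ∎

### A.6 Proposition 4.6

**Step 1: Construction.** There are arbitrarily large regular graphs, of a fixed degree depending on $\delta$, whose random walk matrix $M$ satisfies $\|Mf\|_2\le(\delta/2)\|f\|_2$ for all zero-sum $f$. The nonbipartite Ramanujan graphs of Lubotzky et al. (1988), of sufficiently large degree, have this property. Take such a graph on $[K]$.

Let $R(z\mid k)=(1-\delta)M_{zk}+\delta/K$. Let $Q$ report the set $\{D\}$ with probability $1/2$. Otherwise let it report the unordered set $\{D,U\}$, where $U$ is independent and uniform on $[K]$.

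**Step 2: The information inequality.** For a nonnegative vector $q$ and $g\in\mathbb R^K$, put
$$m_R(q,g)=\min_\psi\sum_{k,z}q_kR(z\mid k)(g_k-\psi_z)^2,$$
and define $m_Q$ in the same way. For a positive probability vector $q$ and $v_k=q_kg_k$,
$$I_R(q;v)=\sum_kq_kg_k^2-m_R(q,g),$$
and likewise for $Q$. It suffices to show that $m_Q\le m_R$.

For a nonempty $B\subset[K]$, let $\bar g_B$ be the mean of $g$ on $B$. Put $\alpha_B=|B|/K$ and $V_B=\sum_{k\in B}(g_k-\bar g_B)^2$. We claim that
$$m_R(\mathbf 1_B,g)\ge\tfrac12\alpha_BV_B.\tag{A.5}$$
The uniform component of $R$ gives $m_R(\mathbf 1_B,g)\ge\delta V_B$. This proves (A.5) when $\alpha_B\le\delta$. Otherwise $R\mathbf 1_B(z)\ge\delta^2$ for all $z$. The vector $f=(g-\bar g_B)\mathbf 1_B$ has zero sum, so $Rf=(1-\delta)Mf$ and
$$m_R(\mathbf 1_B,g)=V_B-\sum_z\frac{Rf(z)^2}{R\mathbf 1_B(z)}\ge V_B-\frac{\|Mf\|_2^2}{\delta^2}\ge\frac34V_B.$$
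This proves (A.5) in the remaining case.

Now let $B_t=\{k:q_k>t\}$, so that $q=\int\mathbf 1_{B_t}\,dt$ over $0\le t<\max_kq_k$. We have $q_kq_l/(q_k+q_l)\le\min(q_k,q_l)$, and the sum of $(g_k-g_l)^2$ over pairs $k<l$ in $B$ is $|B|V_B$. Therefore
$$m_Q(q,g)=\frac1{2K}\sum_{k<l}\frac{q_kq_l}{q_k+q_l}(g_k-g_l)^2\le\frac12\int\alpha_{B_t}V_{B_t}\,dt\le\int m_R(\mathbf 1_{B_t},g)\,dt\le m_R(q,g).$$
The last step holds because an integral of minima is at most the minimum of the integral. Hence $Q\succeq_0R$.

**Step 3: The risks.** Let $\rho(k,l)=\min\{1,\delta\operatorname{dist}(k,l)\}$, where $\operatorname{dist}$ is graph distance. Under $P_k$, let $W$ be constant and $D=k$, with target $h_k=(\rho(k,l))_{l\in[K]}$. Then $\|h_k-h_l\|_\infty=\rho(k,l)$.

Under $R$, the algorithm $h_Z$ has risk at most $2\delta$. Under $Q$, give $k$ the uniform prior. The pair $(D,U)$ is then exchangeable, so the triangle inequality bounds the average risk of any algorithm below by $\frac14\mathbb E\rho(D,U)$. The degree is fixed, so $\mathbb E\rho(D,U)\to1$ as $K\to\infty$. The bound exceeds $1/5$ for large $K$. ∎

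### A.7 Lemma 4.7 and Theorem 4.8

For zero-sum $v$, we have $I_{\mathrm{Obs}_\theta}(q;v)=\theta\sum_kv_k^2/q_k$.

**Lemma 4.7(a).** Asoodeh and Zhang (2024) prove that every $\epsilon$-LDP mechanism $R$ satisfies
$$\chi^2(Rq'\,\|\,Rq)\le\tau^2\chi^2(q'\,\|\,q)$$
for all distributions $q,q'$. Take $q'=q+tv$ for small $t\ne0$ and divide by $t^2$.

**Lemma 4.7(b).** For $q\in\Delta_\eta$,
$$I_{\mathrm{RS}_\epsilon}(q;v)=\mathbb E_\sigma\frac{\tau^2\langle\sigma,v\rangle^2}{1-\tau^2\langle\sigma,q\rangle^2}\ge\tau^2\sum_kv_k^2\ge\eta\tau^2\sum_k\frac{v_k^2}{q_k}.$$
For the second claim, take $q_1=\eta$ and $v=(1,-1,0,\dots,0)$. Privacy gives $|Qv|\le(e^\epsilon-1)Qq$, so $\theta/\eta\le I_Q(q;v)\le(e^\epsilon-1)^2$.

**Lemma 4.7(c).** We have $I_{\mathrm{RR}_\epsilon}(q;v)=\lambda^2\sum_kv_k^2/(\lambda q_k+\bar\pi)$.

For $K\ge3$, the ratio of the $k$th term to $v_k^2/q_k$ is $\lambda^2q_k/(\lambda q_k+\bar\pi)$, which increases in $q_k$. This gives the lower bound $\theta_{\rm RR}$. Equality holds at $q_1=q_2=\eta$ and $v=(1,-1,0,\dots,0)$.

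For $K=2$, the ratio of $I_{\mathrm{RR}_\epsilon}$ to $I_{\mathrm{Obs}_1}$ is $\lambda^2q_1q_2/(\lambda^2q_1q_2+\pi\bar\pi)$. Its minimum on $\Delta_\eta$ is attained at $q_1=\eta$.

**Theorem 4.8.** By Lemma 4.7, $\mathrm{Obs}_{\tau^2}\succeq_0\Pi$ for every $\epsilon$-LDP protocol $\Pi$. Also $\mathrm{RS}_\epsilon\succeq_\eta\mathrm{Obs}_{\eta\tau^2}$ and $\mathrm{RR}_\epsilon\succeq_\eta\mathrm{Obs}_{\theta_{\rm RR}}$.

For parts (a) and (b), apply Theorem 4.2 or Theorem 4.4 at each $x$ and integrate against $\nu_P$. For part (c), apply Theorem 4.5. The converted algorithms do not depend on $P$. We may therefore take the supremum over $\mathcal M$, and then the infimum over the original algorithms and protocols. ∎
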